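# Bandits with hidden concave rewards and hidden convex knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of bandits with concave rewards and convex knapsacks (BwCR) of Agrawal and Devanur [2014], every play produces a random vector, and the average of these vectors should maximize a concave function while lying in a convex set. We ask whether the algorithm needs to see the vectors, the function, or the set. We show that it needs none of them. It is enough to be told, after each play, the current value of the objective and the current distance from the set.

For arms with $n$-dimensional contexts, we give a polynomial time algorithm with average regret $\tilde O(n/\sqrt T)$ in both objective and constraint. For $m$ arms with $d$-dimensional outcomes, a second algorithm achieves $\tilde O(d\sqrt{m/T})$. Up to logarithmic factors, the first bound is minimax optimal even when nothing is hidden, and so is the second for every fixed $d$. Neither smoothness nor strict feasibility is assumed.

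## 1. Introduction

In the classic multi-armed bandit (MAB) problem, the algorithm sees one number per round: the amount by which its objective has just grown. Agrawal and Devanur [2014] extended the problem to global objectives and constraints. In their model, each play produces a vector $v_t\in[0,1]^d$, and the average vector is judged by a concave function $f$ and a convex set $S$. They showed that the regret rates of MAB and of linear bandits survive this extension.

The extension also gives the algorithm much more information. It sees all coordinates of every outcome. It knows $f$ and $S$ well enough to optimize over them, take Fenchel conjugates, or smooth them.

In this paper, we ask whether this extra information is needed. We hide the vectors, the function and the set, and report only the *scores* of the running average: its value under $f$ and its distance from $S$. For linear $f$ and no constraint, this is exactly the feedback of MAB.

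A natural approach is to run a MAB algorithm on the marginal gains in the total score. Marginal gains can be misleading, however. Take $f(x)=\min\{x_1,x_2\}$ and three deterministic arms, $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. An algorithm that always plays the third arm gains $\frac13$ per round, and in every round either of the other arms would have gained $0$. It has no regret in the usual sense, although mixing the first two arms earns $\frac12$. Agrawal and Devanur handle such kinks in their Frank–Wolfe algorithm by smoothing $f$, which requires access to $f$.

Our main observation is that independent random plays do the smoothing. While arms are drawn from a fixed distribution, the marginal gains behave, up to ordinary statistical error, like rewards from an affine function that dominates $f$. This holds for every Lipschitz concave $f$, from every starting point, and for all outcome distributions.

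The affine function is different for each such phase, so estimates cannot be carried from one phase to the next. However, every disappointing phase yields a cutting plane for the optimal distribution. We give two ways of choosing the distributions so that few cuts are needed. The first combines centers of gravity with optimal experimental design. The second exploits a small $d$ without ever identifying the $d$ hidden directions.

## 2. Preliminaries and main results

### 2.1. Bandits with concave rewards and convex knapsacks (BwCR)

There are $m$ arms and a horizon $T\ge2$. Playing arm $i_t$ at time $t$ produces a fresh sample $v_t\in[0,1]^d$ from that arm's distribution. The mean of arm $i$ is the column $V_i$ of an unknown matrix $V$. Let $\bar v_t=\frac1t\sum_{s\le t}v_s$ and $\bar v_0=0$.

The objective $f:[0,1]^d\to\mathbb R$ is concave and $L$-Lipschitz for an $L_\rho$ norm $\|\cdot\|$, where $1\le\rho\le\infty$. Its values therefore lie in an interval of length $L\|\mathbf 1_d\|$. We fix the additive constant by assuming $|f|\le L\|\mathbf 1_d\|$.

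The set $S$ is closed and convex, and contains $Vp$ for some $p$ in the simplex $\Delta_m$. Let $p^*$ maximize $f(Vp)$ subject to $Vp\in S$. The two regrets are
$$\text{avg-regret}_1(T)=f(Vp^*)-f(\bar v_T),\qquad \text{avg-regret}_2(T)=\operatorname{dist}(\bar v_T,S),$$
where distance is measured in $\|\cdot\|$.

**Linear contexts.** Each arm has a known context $b_i\in\mathbb R^n$, with $n\ge 2$. The contexts span $\mathbb R^n$, and
$$(V_i,1)=Wb_i\qquad(i=1,\dots,m)$$
for an unknown matrix $W$. The last coordinate can be arranged by appending a constant to the contexts. The problem without contexts is the case $b_i=e_i$, $n=m$. Agrawal and Devanur also allow a separate context for each component of the outcome; here the components share one.

### 2.2. BwCR with score feedback

After round $t$, the algorithm observes only
$$f(\bar v_t)\quad\text{and}\quad\operatorname{dist}(\bar v_t,S).$$
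It knows $T$, $d$, the contexts, and the two scales $L\|\mathbf 1_d\|$ and $\|\mathbf 1_d\|$. It has no other access to $f$, $S$ or the vectors $v_t$.

We normalize the scores as
$$h_1=\frac{f}{L\|\mathbf 1_d\|},\qquad h_2=-\frac{\operatorname{dist}(\cdot,S)}{\|\mathbf 1_d\|}.$$
Both functions are concave, take values in $[-1,1]$ on the cube, and are $1$-Lipschitz for $\|\cdot\|_\infty$. Put $h_j^*=h_j(Vp^*)$, so that $h_2^*=0$. The algorithm can compute the *marginal gains*
$$r^j_t=t\,h_j(\bar v_t)-(t-1)\,h_j(\bar v_{t-1}),$$
and these sum to $T\,h_j(\bar v_T)$.

### 2.3. Summary of results

Our algorithms guarantee, with probability at least $1-\delta$,
$$\text{avg-regret}_1(T)\le L\|\mathbf 1_d\|\,\mathcal R,\qquad \text{avg-regret}_2(T)\le\|\mathbf 1_d\|\,\mathcal R. \tag{1}$$

Our main result (Theorem 1) is a polynomial time algorithm with
$$\mathcal R=O\!\left(n\ln T\sqrt{\frac{\ln(2d)\ln(T/\delta)}{T}}\right).$$
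This does not depend on the number of arms. Up to logarithms, it is the contextual bound that Agrawal and Devanur obtain with $f$, $S$ and the vectors in full view.

Our second algorithm (Theorem 2) runs in polynomial time for fixed $d$, and has
$$\mathcal R=O\!\left(d\ln(mT)\sqrt{\frac{n\ln(2d)\ln(mT/\delta)}{T}}\right).$$
For fixed $d$ and no contexts, this recovers their rate $\tilde O(\sqrt{m/T})$.

These rates can be compared with known lower bounds. Copy a scalar reward into all $d$ coordinates, let $S$ be the cube, and take $f(x)=L\|\mathbf 1_d\|\cdot\frac1d\sum_kx_k$. The result is an ordinary bandit problem. For large $T$, its minimax average regret, in units of $L\|\mathbf 1_d\|$, is $\Omega(\sqrt{m/T})$ without contexts [Auer et al. 2002]. It is $\Omega(n/\sqrt T)$ when the contexts form a fine net of the arm set of Dani et al. [2008]. So hiding $f$, $S$ and the vectors costs only logarithmic factors in both regimes.

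One case remains open. Without contexts and with large $d$, we only locate the dependence on $m$ between $\sqrt m$ and $\min\{m,d\sqrt m\}$.

### 2.4. Related work

BwCR generalizes the bandits with knapsacks of Badanidiyuru et al. [2013]. Its contextual extensions, such as those of Agrawal et al. [2016] and Do et al. [2023], continue to assume a known objective and observed vectors.

The closest work is that of Berthet and Perchet [2017], who optimize an unknown convex function of the arm frequencies. They assume that the function is smooth. They also assume that every round supplies an estimate of the whole current gradient, whose $i$th coordinate improves with the total number of plays of arm $i$. Yu et al. [2024] study a concave function of aggregated scalar values, without constraints. We know of no earlier regret bound for non-smooth BwCR with score feedback.

Viewed through its marginal gains, our problem asks for low policy regret in an environment with unbounded memory, which is impossible in general [Arora et al. 2012]. It also differs from bandit convex optimization [Agarwal et al. 2013], where the learner sees a noisy value at a point of its choice. There the average regret is $\Omega(n^{4/3}/\sqrt T)$ for large $T$ [Rajaraman and Han 2026], so that problem has a worse dependence on the dimension than ours.

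Several of our tools are borrowed:

- Lemma 1 is the inequality behind anytime online-to-batch conversion [Cutkosky 2019].
- The proof of Lemma 2 uses an exchangeability argument familiar from the analysis of stable learning algorithms, and the moment argument of Khas'minskii [1959].
- The center of gravity method is due to Levin [1965]. Marsden et al. [2025] use noisy cuts that need to be valid only at the optimum.
- Our use of $\log\det$ to control a confidence bonus is related to that of Zimmert and Lattimore [2022].
- The potential in Section 6 is a symmetrized, thickened version of the lift zonoid of Koshevoy and Mosler [1998].

### 2.5. Tangents and marginal gains

Fix $h\in\{h_1,h_2\}$ and drop the index $j$. Extend $h$ to $\mathbb R^d$ by
$$x\mapsto\max_{y\in[0,1]^d}\{h(y)-\|x-y\|_\infty\}.$$
The extension is concave and $1$-Lipschitz, so its supergradients have $L_1$ norm at most $1$. The *tangent* at $x$ is the affine function through $(x,h(x))$ whose slope is the supergradient of least Euclidean norm.

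Let $\ell_t(y)=\theta_t\cdot(y,1)$ be the tangent at $\bar v_t$. For all $y\in[0,1]^d$,
$$-1\le h(y)\le\ell_t(y)\le\min\{2,\,h(y)+2\},\qquad\|\theta_t\|_1\le3. \tag{2}$$
Averages of tangents also satisfy (2). Tangents appear only in the analysis. The following lemma is proved in Appendix A.

**Lemma 1.** *For every $t\ge1$, we have $\ell_t(v_t)\le r_t\le\ell_{t-1}(v_t)$. In particular, $r_t\in[-1,2]$.*

### 2.6. Notations

Let $B$ be the matrix with columns $b_i$. For $p\in\Delta_m$, let
$$\Sigma(p)=\sum_ip_ib_ib_i^\top,\qquad\sigma_p(x)=\sqrt{x^\top\Sigma(p)^{-1}x}.$$
Whenever $\Sigma(p)$ is invertible, $\sum_ip_i\sigma_p(b_i)^2=n$. We fix a distribution $\pi$ maximizing $\det\Sigma(\pi)$. By the theorem of Kiefer and Wolfowitz [1960], $\sigma_\pi(b_i)^2\le n$ for every $i$.

## 3. Applications

**Sensor networks.** In an example of Agrawal and Devanur, each of $m$ unreliable sensors covers a subset of a large set of points. Let $d$ be the number of points, let $v_t$ indicate those successfully read at time $t$, and take $f(x)=\min_kx_k$ with the $L_\infty$ norm.

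Suppose the operator sees only the number of readings of the worst covered point. She does not know which point that is, what any sensor covers, or which measurements failed. By Theorem 1, she can still bring this number within $\tilde O(m\sqrt{T\ln(2d)})$ of $Tf(Vp^*)$.

**Pay-per-click advertising.** An advertiser may value the demographic mix of its clicks through a concave function, and may wish to keep both the function and its customer data private. It suffices for the advertiser to report the marginal value of each impression. Section 4.4 shows that one randomized bit per impression is enough.

## 4. A family of cutting-plane algorithms

Our two algorithms differ only in a *selection rule* and in two positive integers, $\gamma$ and $K_0$. These are specified in Sections 5 and 6. Given them, set
$$K=7K_0\ln(3T),\qquad\eta=\sqrt{\frac{\gamma nK}{T}},\qquad H=\sqrt{\frac n\eta},\qquad\kappa=\sqrt{\ln(2d+2)},$$
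$$\operatorname{rad}(\tau)=130\kappa\left(\sqrt{\frac\gamma\tau}+\frac{\gamma H}{\tau}\right),\qquad\epsilon_\tau=\sqrt n\,\operatorname{rad}(\tau)+4\eta .$$

We will prove (1) with $\mathcal R=O(\kappa\eta)$. This is trivial if $\eta\ge1$, so assume $\eta<1$. The algorithms only play distributions from
$$P=(1-\eta)\Delta_m+\eta\pi .$$
For $p\in P$ we have $\Sigma(p)\succeq\eta\Sigma(\pi)$, and hence $\sigma_p(b_i)\le H$ for all $i$.

### 4.1. Estimates from a single phase

A *phase* is an interval during which arms are drawn independently from one distribution $p\in P$. Within a phase we number the rounds $s=1,2,\dots$, and $\ell_0$ is the tangent at its start. The running averages still include all earlier phases. After $\tau$ rounds of the phase, let
$$\bar r=\frac1\tau\sum_{s=1}^\tau r_s,\qquad\bar\ell=\frac1\tau\sum_{s=1}^\tau\ell_{s-1}.$$

The next lemma says that the marginal gains can be treated as linear bandit rewards with means $\bar\ell(V_i)$. It is proved in Appendix B.

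**Lemma 2.** *Condition on everything before the phase, including the hidden vectors. Fix $\tau$ and weights $w\in\mathbb R^m$ with $\sum_ip_iw_i^2\le1$ and $\max_i|w_i|\le H$. With probability at least $1-3e^{-\gamma}$,*
$$\left|\frac1\tau\sum_{s=1}^\tau w_{i_s}r_s-\sum_ip_iw_i\,\bar\ell(V_i)\right|\le\operatorname{rad}(\tau).$$

For each score we form an estimate $\hat\beta$ and upper confidence bounds $U\in\mathbb R^m$, using the current phase only:
$$\hat\beta=\Sigma(p)^{-1}\frac1\tau\sum_{s=1}^\tau b_{i_s}r_s,\qquad U_i=\hat\beta\cdot b_i+\operatorname{rad}(\tau)\,\sigma_p(b_i).$$
By Cauchy–Schwarz and $|r_s|\le2$, we always have $U_i\ge-2H^2$. The estimates have two key properties.

**Property (1).** Fix $q\in\Delta_m$. With probability at least $1-6T^2e^{-\gamma}$, for both scores and at the end of every phase,
$$|\hat\beta\cdot Bq-\bar\ell(Vq)|\le\operatorname{rad}(\tau)\,\sigma_p(Bq). \tag{3}$$
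Since $\sigma_p(Bq)\le\sum_iq_i\sigma_p(b_i)$, this implies
$$U\cdot q\ge\bar\ell(Vq)\ge h(Vq). \tag{4}$$

To prove (3), apply Lemma 2 with
$$w_i=\frac{(Bq)^\top\Sigma(p)^{-1}b_i}{\sigma_p(Bq)}.$$
These weights satisfy $\sum_ip_iw_i^2=1$ and $|w_i|\le\sigma_p(b_i)\le H$. The first sum in the lemma equals $\hat\beta\cdot Bq/\sigma_p(Bq)$. The second equals $\bar\ell(Vq)/\sigma_p(Bq)$, because $\bar\ell(V_i)$ is a linear function of $b_i$.

Now take a union bound over the score, the starting time and the length. To cover phases that end at a stopping time, apply the lemma to a fictitious continuation of each phase.

**Property (2).** Suppose $q\in\Delta_m$ satisfies $Bq=Bp$ and $\sum_iq_i\sigma_p(b_i)^2\le n$, as $q=p$ does. Then, deterministically,
$$U\cdot q\le\bar r+\sqrt n\,\operatorname{rad}(\tau)\le\bar r+\epsilon_\tau. \tag{5}$$

Indeed, the last row $a$ of $W$ has $a\cdot b_i=1$ for all $i$. Thus $\Sigma(p)a=Bp$, and so $\hat\beta\cdot Bp=\bar r$. Cauchy–Schwarz gives $\sum_iq_i\sigma_p(b_i)\le\sqrt n$.

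### 4.2. Playing for a given target

Suppose we are given a guess $c\le1$ for $h_1^*$. The following algorithm maintains a polytope $C$ of candidates for the optimal distribution. A selection rule maps $C$ to some $p\in P$, or declares $C$ negligible. The initial polytope $P$ is never negligible.

> **Algorithm 1: Test$(c,N)$**
>
> Set $C=P$, $c_1=c$ and $c_2=0$. Stop without rejecting as soon as $N$ rounds have been played.
>
> Repeat $K_0$ times:
> 1. If $C$ is negligible, reject $c$ and stop. Otherwise obtain $p$ from the selection rule.
> 2. Start a phase with distribution $p$. End it at the first $\tau$ for which $\bar r^j<c_j-5\epsilon_\tau$ for some $j\in\{1,2\}$.
> 3. For that $j$, make the cut $C\leftarrow\{q\in C:\ U^j\cdot q\ge c_j-\epsilon_\tau\}$.
>
> Reject $c$.

The stopping rule gives a guarantee for every phase, whether completed or interrupted. If the phase has length $\tau$, then for both $j$,
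$$\sum_{s=1}^\tau r^j_s\ \ge\ \tau c_j-5\tau\epsilon_\tau-2. \tag{6}$$
This holds because the rule did not fire before the last round, $\tau\epsilon_\tau$ increases with $\tau$, and the last gain is at least $-1\ge c_j-2$.

When the target is attainable, the cuts spare a neighborhood of the optimum. Let
$$q^*=(1-\eta)p^*+\eta\pi,\qquad Q=\left(1-\tfrac1T\right)q^*+\tfrac1TP\ \subseteq P.$$

**Lemma 3.** *Suppose that $c\le h_1^*$ and that (4) holds for $q^*$ at every cut. Then $Q\subseteq C$ throughout Test$(c,N)$.*

*Proof.* By (4) and the Lipschitz property, $U^j\cdot q^*\ge h_j^*-\eta$. For $q\in Q$, using $U^j_i\ge-2H^2$ and $\eta^2\ge n/T$,
$$U^j\cdot q\ \ge\ \left(1-\frac1T\right)(h_j^*-\eta)-\frac{2n}{\eta T}\ \ge\ h_j^*-4\eta\ \ge\ c_j-\epsilon_\tau .\qquad\square$$

### 4.3. Choosing the targets

We will show that a rejection proves the target too high. The absence of a rejection does not prove the converse. Without strict feasibility, a tiny constraint violation may allow an objective far above $h_1^*$. We therefore choose targets by a rule that draws conclusions from rejections only.

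> **Algorithm 2: BwCR with score feedback**
>
> Set $u=1$, $t=0$ and $A=0$. While $t<T$:
> 1. Let $G=A+2-u(t+1)$ and $c=u-\dfrac{G}{2(t+1)}$.
> 2. Run Test$(c,\min\{t+1,T-t\})$. Let $N'$ be the number of rounds it used.
> 3. Set $A\leftarrow A+N'c$ and $t\leftarrow t+N'$. If $c$ was rejected, set $u\leftarrow c$.

Here $u$ serves as an upper bound on $h_1^*$, and $A$ is the sum of the targets over all rounds so far.

**Lemma 4.** *Suppose no target $c\le h_1^*$ is rejected. Then all targets are at most $1$, there are at most $7\ln(3T)$ calls to Test, and at the end $A\ge Th_1^*-3$.*

*Proof.* Follow the quantity $G=A+2-u(t+1)$, which starts at $1$. A call that rejects changes it to
$$G+(u-c)(t+1)=\tfrac32G.$$
Any other call changes it to $G-N'(u-c)\ge\frac12G$. Hence $G>0$ and $c<u\le1$ throughout.

By hypothesis, $u\ge h_1^*\ge-1$. At the end, $G>0$ therefore gives $A>u(T+1)-2\ge Th_1^*-3$.

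Among the calls before the last, let $N_1$ reject and $N_0$ not reject. Each of the latter doubles $t+1$, so $2^{N_0}\le T$. Before the last call,
$$(3/2)^{N_1}2^{-N_0}\le G\le2t+3\le3T.$$
The number of calls is thus at most $1+\log_2T+\log_{3/2}(3T^2)\le7\ln(3T)$. $\square$

**Lemma 5.** *If no target $c\le h_1^*$ is rejected, then Algorithm 2 satisfies (1) with $\mathcal R=O(\kappa\eta)$.*

*Proof.* By Lemma 4 there are at most $K$ phases. Their lengths $\tau_k$ sum to $T$. By Cauchy–Schwarz and the identity $\gamma nK=\eta^2T$,
$$\sum_k\tau_k\epsilon_{\tau_k}\le130\kappa\left(\sqrt{\gamma nKT}+\frac{\gamma nK}{\sqrt\eta}\right)+4\eta T\le(260\kappa+4)\,\eta T.$$
Also $3\le K\le\eta T$. Summing (6) over the phases gives
$$T\,h_1(\bar v_T)\ge A-O(\kappa\eta T)\ge Th_1^*-O(\kappa\eta T),\qquad T\,h_2(\bar v_T)\ge-O(\kappa\eta T).\qquad\square$$

It remains to find selection rules under which an attainable target causes few cuts.

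### 4.4. Extensions

**Noisy gains.** Suppose the algorithm receives only $\tilde r_t^j\in[-1,2]$, whose conditional mean given the past and $(i_t,v_t)$ is $r_t^j$. For example, $\tilde r_t^j\in\{-1,2\}$ may be a single bit.

Lemma 2 holds for these reports with failure probability $5e^{-\gamma}$ (see Appendix B), and the deterministic arguments apply to them unchanged. By Azuma's inequality, the true total of each score is at least the reported total minus $O(\sqrt{\gamma T})$, except with probability $e^{-\gamma}$. Theorems 1 and 2 therefore remain true, with $2\delta$ in place of $\delta$.

## 5. A polynomial time algorithm for arbitrary $d$

We measure progress in the space of contexts. Let vol denote $(n-1)$-dimensional volume in the affine hull of the $b_i$.

Call $x\in BC$ *deep* if every closed halfspace containing $x$ contains at least a third of the volume of $BC$. The centroid is deep, since by Grünbaum [1960] every such halfspace contains at least a $1/e$ fraction.

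> **Selection rule A.** Declare $C$ negligible if $\operatorname{vol}(BC)=0$. Otherwise take a deep point $x$ of $BC$, and return
> $$p\in\arg\max\{\log\det\Sigma(p'):\ p'\in P,\ Bp'=x\}.$$

Many distributions may have mean context $x$, and the cut must remove all of them. Choosing the one with the largest determinant ensures this.

**Lemma 6.** *Under rule A, every cut multiplies $\operatorname{vol}(BC)$ by at most $2/3$.*

*Proof.* The partial derivative of $\log\det\Sigma(\cdot)$ at $p$ in coordinate $i$ is $\sigma_p(b_i)^2$. By first-order optimality, every $q\in P$ with $Bq=x$ satisfies
$$\sum_iq_i\sigma_p(b_i)^2\le\sum_ip_i\sigma_p(b_i)^2=n. \tag{7}$$
By (5) and the stopping rule, each such $q$ has $U^j\cdot q<c_j-4\epsilon_\tau$, so it is removed.

The new set $BC$ is thus compact, convex, and does not contain $x$. Some closed halfspace containing $x$ is disjoint from it. That halfspace held at least a third of the old volume. $\square$

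**Theorem 1.** *Run Algorithm 2 with rule A, $\gamma=\lceil\ln(6T^2/\delta)\rceil$ and $K_0=\lceil3n\ln T\rceil$. With probability at least $1-\delta$, the regret bounds (1) hold with*
$$\mathcal R=O\!\left(n\ln T\sqrt{\frac{\ln(2d)\ln(T/\delta)}{T}}\right).$$

*Proof.* With probability at least $1-\delta$, Property (1) holds for $q^*$. On this event, consider a call with $c\le h_1^*$. By Lemma 3,
$$\operatorname{vol}(BC)\ge\operatorname{vol}(BQ)=T^{-(n-1)}\operatorname{vol}(BP)>0$$
throughout the call, so $C$ is never negligible.

Since $(2/3)^{K_0}<T^{-(n-1)}$, Lemma 6 shows that the call makes fewer than $K_0$ cuts. Hence $c$ is not rejected, and Lemma 5 gives the result. $\square$

**Implementability.** Exact computation is not needed. Both $\pi$ and $p$ maximize the concave function $\log\det\Sigma(\cdot)$ over an explicit polytope. It suffices to satisfy the Kiefer–Wolfowitz inequality and (7) with $2n$ in place of $n$, which changes only constants.

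By Lemma 3, we may also declare $C$ negligible once it contains no translate of $\frac1TP$. This can be checked by linear programming. Otherwise $BC$ contains a known copy of $BP$ scaled by $1/T$. It can then be sampled almost uniformly in polynomial time, and the average of polynomially many samples is deep with high probability [Bertsimas and Vempala 2004]. The total running time is polynomial in $m$, $T$ and $\ln(1/\delta)$.

## 6. An algorithm for small $d$

Apart from estimation error, every cut depends on $q$ only through the $d$-dimensional vector $Vq$. One would like to take centroids in that space, but the algorithm does not know $V$.

We use the mean of a prior on sparse distributions, since taking a mean commutes with every linear map. This prior is not log-concave, so a cut through its mean may remove very little mass. We will show that the cut nevertheless halves a different potential.

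Let $D=\min\{d+1,m\}$. Define a probability measure $\nu$ on $P$ as follows. Choose $D$ arms uniformly at random, choose $q'$ uniformly from the simplex on these arms, and output $(1-\eta)q'+\eta\pi$.

> **Selection rule B.** Declare $C$ negligible if $\nu(C)=0$. Otherwise return the mean $p$ of $\nu$ conditioned on $C$.

By Carathéodory's theorem, we may take $p^*$ to be supported on at most $D$ arms. Considering one set of $D$ arms that contains its support gives
$$\nu(Q)\ge m^{-D}T^{-(D-1)}\ge(mT)^{-(d+1)}. \tag{8}$$

Write $z(q)=(Vq,1)\in[0,1]^{d+1}$. Let $Z(C)\subseteq\mathbb R^{d+1}$ be the symmetric compact convex set with support function
$$\psi_C(\theta)=\int_C\left(|\theta\cdot z(q)|+\frac{\|\theta\|_1}{T}\right)d\nu(q).$$
Comparing support functions shows that
$$\frac{\nu(C)}{T}\,[-1,1]^{d+1}\subseteq Z(C)\subseteq2\,[-1,1]^{d+1}. \tag{9}$$

**Lemma 7.** *Under rule B, suppose (3) holds at a cut for each of $q=e_1,\dots,e_m$. Then the cut at least halves the $(d+1)$-dimensional volume of $Z(C)$.*

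*Proof.* Let $C'$ be the set after the cut, and let $\xi=\int_{C\setminus C'}z(q)\,d\nu(q)$. For every $\theta$ we have $\psi_C(\theta)\ge\psi_{C'}(\theta)+|\theta\cdot\xi|$. Therefore
$$Z(C)\supseteq Z(C')+[-\xi,\xi]. \tag{10}$$
We will show that the added segment is at least as long as every parallel chord of $Z(C')$.

Let $U$ and $\bar\ell$ refer to the score $j$ used in the cut, and write $\epsilon=\epsilon_\tau$. Define the affine functions
$$\phi(q)=c_j-\bar\ell(Vq),\qquad g(q)=U\cdot q-\bar\ell(Vq).$$
Write $\phi(q)=\theta\cdot z(q)$ with $\theta$ the coefficient vector of $c_j-\bar\ell$. The stopping rule fired, so $-1\le\bar r^j<c_j\le1$. Hence $\|\theta\|_1\le4$ by (2).

By hypothesis, $0\le U_i-\bar\ell(V_i)\le2\operatorname{rad}(\tau)\sigma_p(b_i)$ for every arm. Thus $g\ge0$ on $P$. Moreover,
$$g(p)\le2\sqrt n\,\operatorname{rad}(\tau)=2\epsilon-8\eta,\qquad\phi(p)-g(p)=c_j-U\cdot p>4\epsilon, \tag{11}$$
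where the last inequality follows from (5) and the stopping rule.

On $C'$ we have $\phi\le\epsilon+g$, and hence $|\phi|\le2(\epsilon+g)-\phi$. Since $p$ is the mean of $\nu$ on $C$,
$$\int_{C'}\phi\,d\nu=\nu(C)\phi(p)-\theta\cdot\xi,\qquad\int_{C'}g\,d\nu\le\nu(C)g(p).$$
It follows that
$$\psi_{C'}(\theta)\le\theta\cdot\xi+\nu(C)\left(2\epsilon+2g(p)-\phi(p)+\frac4T\right).$$
By (11), the bracket is less than $4/T-8\eta$, which is negative. So $0\le\psi_{C'}(\theta)<\theta\cdot\xi$.

If $y$ and $y+\lambda\xi$ both lie in $Z(C')$, then $\lambda\,\theta\cdot\xi\le2\psi_{C'}(\theta)$, so $\lambda\le2$. Adding $[-\xi,\xi]$ therefore at least doubles every chord of $Z(C')$ parallel to $\xi$. Fubini's theorem and (10) complete the proof. $\square$

**Theorem 2.** *Run Algorithm 2 with rule B, $\gamma=\lceil\ln(6mT^2/\delta)\rceil$ and $K_0=\lceil(d+2)^2\log_2(2mT)\rceil$. With probability at least $1-\delta$, the regret bounds (1) hold with*
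$$\mathcal R=O\!\left(d\ln(mT)\sqrt{\frac{n\ln(2d)\ln(mT/\delta)}{T}}\right).$$

*Proof.* With probability at least $1-\delta$, Property (1) holds for all of $e_1,\dots,e_m$. By linearity, (4) then holds for $q^*$ too.

On this event, consider a call with $c\le h_1^*$. Lemma 3 and (8) give $\nu(C)\ge(mT)^{-(d+1)}$ throughout, so $C$ is never negligible. If the call makes $k$ cuts, then Lemma 7 and (9) give
$$2^k\le\left(2T(mT)^{d+1}\right)^{d+1}.$$
Hence $k\le(d+1)(d+2)\log_2(2mT)<K_0$, and $c$ is not rejected. Lemma 5 gives the result. $\square$

**Implementability.** Rule B requires the volumes and centroids of $\binom mD$ polytopes. Each has dimension at most $d$ and at most $K_0+D$ facets. For fixed $d$, these can be computed in polynomial time by triangulation.

## Appendix A. Preliminaries

*Proof of Lemma 1.* Every affine function $\ell$ satisfies
$$t\,\ell(\bar v_t)-(t-1)\,\ell(\bar v_{t-1})=\ell(v_t).$$
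For $\ell=\ell_t$, we have $\ell(\bar v_t)=h(\bar v_t)$ and $\ell(\bar v_{t-1})\ge h(\bar v_{t-1})$. This gives $\ell_t(v_t)\le r_t$.

For $\ell=\ell_{t-1}$, we have $\ell(\bar v_t)\ge h(\bar v_t)$ and $\ell(\bar v_{t-1})=h(\bar v_{t-1})$. This gives $r_t\le\ell_{t-1}(v_t)$. $\square$

## Appendix B. Estimates from a single phase

We use the inequality of Freedman [1975] in the following form. If martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $\sigma^2$, then their sum has absolute value at most $\sqrt{2\sigma^2\gamma}+\frac23b\gamma$ with probability at least $1-2e^{-\gamma}$.

In the setting of Lemma 2, define the weighted linearization errors
$$X_s=|w_{i_s}|\,\big(\ell_{s-1}(v_s)-r_s\big).$$
By Lemma 1 and (2), $0\le X_s\le2H$. A single error can be large when the running average crosses a kink of $h$. The next lemma bounds their expected total.

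**Lemma 8.** *From any starting history and for any $N\ge1$, we have $\mathbb E\sum_{s=1}^NX_s\le20\kappa\sqrt N$.*

*Proof.* The vectors $Y_s=|w_{i_s}|\,(v_s,1)$ are i.i.d. Let $y$ be their mean, and let $\bar Y_s$ be the average of the first $s$ of them. By Lemma 1,
$$X_s\le(\theta_{s-1}-\theta_s)\cdot Y_s .$$
The vector $\theta_{s-1}$ is independent of $Y_s$, so $\mathbb E[\theta_{s-1}\cdot Y_s]=\mathbb E[\theta_{s-1}]\cdot y$.

The vector $\theta_s$ depends on the first $s$ rounds of the phase only through $v_1+\dots+v_s$. It is therefore unchanged when those rounds are permuted. By exchangeability and (2),
$$\mathbb E[\theta_s\cdot Y_s]=\mathbb E[\theta_s\cdot\bar Y_s]\ge\mathbb E[\theta_s]\cdot y-3\,\mathbb E\|\bar Y_s-y\|_\infty .$$

Let $\varsigma_1,\dots,\varsigma_s$ be independent random signs. Each of the $d+1$ coordinates of $Y_k$ lies in $[0,|w_{i_k}|]$. Symmetrization, the sub-Gaussian maximal inequality and Jensen's inequality give
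$$\mathbb E\|\bar Y_s-y\|_\infty\le\frac2s\,\mathbb E\Big\|\sum_{k\le s}\varsigma_kY_k\Big\|_\infty\le\frac2s\,\mathbb E\sqrt{2\ln(2d+2)\sum_{k\le s}w_{i_k}^2}\le\frac{\sqrt8\,\kappa}{\sqrt s}.$$

Combining these bounds,
$$\mathbb EX_s\le\mathbb E[\theta_{s-1}-\theta_s]\cdot y+\frac{3\sqrt8\,\kappa}{\sqrt s}.$$
When we sum over $s\le N$, the first terms telescope to
$$\mathbb E\sum_ip_i|w_i|\big(\ell_0(V_i)-\ell_N(V_i)\big)\le2,$$
by (2) and $\sum_ip_i|w_i|\le1$. The second terms sum to at most $17\kappa\sqrt N$. Since $\kappa\ge1$, the lemma follows. $\square$

*Proof of Lemma 2.* We first turn Lemma 8 into a tail bound. Split the $\tau$ rounds into at most $\gamma$ consecutive blocks, each of length at most $\lceil\tau/\gamma\rceil$. Let
$$M=20\kappa\left(\sqrt{\tau/\gamma}+H\right).$$

Lemma 8 holds from any starting history, and $H\ge1$. So at any time, the conditional expectation of the sum of the remaining $X_s$ in a block is at most $M$. Conditioning successively, starting from the last index, gives
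$$\mathbb E\sum_{s_1<\dots<s_k}X_{s_1}\cdots X_{s_k}\le M^k.$$
Here the indices range over one block, and the expectation is conditional on the history before that block.

We have $X_s\le M$, and $e^x\le1+\frac32x$ on $[0,\frac13]$. Hence, for one block,
$$\mathbb E\exp\Big(\frac1{3M}\sum_sX_s\Big)\le\mathbb E\prod_s\Big(1+\frac{X_s}{2M}\Big)\le\sum_{k\ge0}2^{-k}=2 .$$
Over all blocks together, this exponential moment is at most $2^\gamma$. By Markov's inequality, except with probability $2^\gamma e^{-2\gamma}\le e^{-\gamma}$,
$$\sum_{s=1}^\tau X_s\le6\gamma M=120\kappa\left(\sqrt{\gamma\tau}+\gamma H\right). \tag{12}$$

Next consider the martingale differences
$$\zeta_s=w_{i_s}\ell_{s-1}(v_s)-\sum_ip_iw_i\,\ell_{s-1}(V_i).$$
They satisfy $|\zeta_s|\le4H$, and each has conditional variance at most $4$. By Freedman's inequality, except with probability $2e^{-\gamma}$,
$$\Big|\sum_{s=1}^\tau\zeta_s\Big|\le3\left(\sqrt{\gamma\tau}+\gamma H\right). \tag{13}$$

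Finally,
$$\Big|\sum_{s=1}^\tau w_{i_s}r_s-\tau\sum_ip_iw_i\,\bar\ell(V_i)\Big|\le\sum_{s=1}^\tau X_s+\Big|\sum_{s=1}^\tau\zeta_s\Big|.$$
By (12) and (13), the right side is at most $\tau\operatorname{rad}(\tau)$. This proves the lemma.

For the noisy gains of Section 4.4, there is one more martingale, with differences $w_{i_s}(\tilde r_s-r_s)$. These are bounded by $3H$ and have conditional variance at most $9/4$. Their sum obeys the bound in (13), except with probability $2e^{-\gamma}$. Since $120\kappa+6\le130\kappa$, the same radius suffices. $\square$
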